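# STATE SIZE AND SPEED OF COOPERATIVE NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A cooperative network that chooses among $N$ labels may give each site one element with $N$ states, or $N$ binary cells. Marroquin's Winner-take-all network is of the second kind, and it is very fast. We determine how much of this speed can be kept with smaller states. We consider all synchronous nearest-neighbour networks with $b$ bits per site, $\log N\le b\le N$, in which each site reads only its own observations. Take a noise-free random dot stereogram of density 1/2, portraying a plane at one of $N$ consecutive disparities. The optimal number of iterations for finding the disparity at a given site is

$$\tfrac14\Big(\lambda+\sqrt{\lambda^2+4\log N}\Big)+O(\log\log N),\qquad \lambda=\log(N/b).$$

For $b\le N^{1-\epsilon}$ it is $\lambda/2+(1+o(1))\log^*N$. Thus the best $N$-ary network is quadratically slower than the Winner-take-all network. If the false targets are instead independent, and $b\le N/(\log N)^3$, the optimum is $\Theta((N/b)^{1/3})$.

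## 1. Introduction.

Marroquin [M1] describes two ways of building a cooperative network, in the sense of Marr and Poggio [MP1], for a problem with $N$ labels. In an *$N$-ary network* each site holds one label. In a *binary network* it holds one bit for every label. He finds the $N$-ary schemes that he examines (relaxation and annealing) unreliable or slow, and he proves fast convergence for a binary scheme, the Winner-take-all network.

That network stores $N$ bits per site to produce an answer of $\log N$ bits. Could a better design be as fast with fewer? We show that it cannot, unless it keeps $N^{1-o(1)}$ bits per site, and we find the best rate for every state size.

Later matching algorithms, such as PatchMatch [B3] and constant-space belief propagation [Y1], also keep few labels per site, and convergence bounds are known for PatchMatch and its variants [E1]. We know of no earlier lower bound relating the speed of an arbitrary cooperative stereo network to the size of its states.

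The closest results come from communication complexity. Shamir [S2] and Braverman et al. [B4] bound the total communication needed to find one biased coordinate in independent samples. Sağlam and Tardos [S1] show that two players need about $\log^*k$ rounds to test two $k$-sets for disjointness with $O(k)$ bits. Neither result determines the rate for stereo. The observations along an image row are strongly dependent, the value of a message depends on when it is sent, and the network has many more than $\log^*N$ rounds at its disposal.

## 2. The Problem.

The sites are the points $x=(x_1,x_2)$ of $\mathbb Z^2$. We write $|x|$ for the maximum norm and $e_1,e_2$ for the unit vectors. The labels form the set $Q=\{1,\dots,N\}$. Site $x$ observes the compatibilities $\phi_x=(\phi(d,x))_{d\in Q}\in\{0,1\}^N$.

A *network of capacity $b$* has states $C_x(t)$, each ranging over a set of at most $2^b$ values, which evolve by

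$$C_x(0)=f_{x,0}(\phi_x),\qquad C_x(t)=f_{x,t}\big(\phi_x,\ (C_y(t-1))_{|y-x|\le1}\big).\tag{1}$$

The rules $f_{x,t}$ are arbitrary, and may use shared random numbers. The *answer* of a site is a label computed from its state. An $N$-ary network has $b=\log N$, and a binary one has $b=N$. Throughout, $\log$ is to base 2 and $\log N\le b\le N$. We take $N$ large, and limits are uniform in $b$.

Until Section 6 the observations come from the following stereogram. The right image $R$ consists of independent fair bits. The disparity $D$ is uniform on $Q$ and independent of $R$. The left image is $L(x)=R(x+De_1)$, and

$$\phi(d,x)=1\iff R(x+de_1)=L(x).\tag{2}$$

Given $D$, for any $d\ne D$ and any finite set $F$ of sites,

$$\Pr[\phi(d,x)=1\text{ for all }x\in F]=2^{-|F|},\tag{3}$$

because the pairs $\{x+de_1,x+De_1\}$ are the edges of a forest.

Let $\mathrm{Succ}(T)$ be the largest probability, over all networks of capacity $b$, that the answer at the origin at time $T$ equals $D$. It is nondecreasing in $T$, since a site can hold its state.

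Remarks:

(i) The form (1) includes annealing with any cooling schedule and any energy made of one-site data terms and nearest-neighbour smoothness terms, provided the sites are updated in a checkerboard order. Each colour counts as one iteration.

(ii) It does not include raster sweeps or pyramids, in which information crosses the image in one pass.

## 3. Winner-take-all Networks and the Optimal Rate.

In algorithm (17) of [M1], cell $(x,d)$ starts at $\phi(d,x)$. It is on at the next step if $d$ is compatible at $x$ and, among the compatible labels, has the most neighbouring cells on.

In our stereogram layer $D$ is always fully on. Hence $(x,d)$ is on at time $t$ exactly when $\phi(d,\cdot)=1$ on the square of radius $t$ about $x$. By (3), some wrong cell is on at $x$ with probability at most $N2^{-(2t+1)^2}$. So $\lceil\frac12\sqrt{\log N}\rceil$ iterations suffice.

For a general capacity, put

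$$\lambda=\log(N/b),\qquad \tau=\tfrac14\Big(\lambda+\sqrt{\lambda^2+4\log N}\Big),\qquad \nu=\log^*N,$$

where $\log^*N$ is the number of applications of $\log$ that bring $N$ down to at most 1. Note that

$$2\tau(2\tau-\lambda)=\log N,\qquad \tfrac12\sqrt{\log N}\le\tau\le\tfrac12\lambda+\tfrac12\sqrt{\log N}.\tag{4}$$

**Theorem 1:** For the stereogram (2) and $\log N\le b\le N$, as $N\to\infty$:

(i) $\mathrm{Succ}(T)\to1$ if $T\ge\tau+3\log\log N$.

(ii) $\mathrm{Succ}(T)\to0$ if $T\le\tau-3\log\log N$.

**Theorem 2:** Fix $\epsilon>0$. For the stereogram (2) and $\log N\le b\le N^{1-\epsilon}$, as $N\to\infty$:

(i) $\mathrm{Succ}(T)\to1$ if $T\ge\lambda/2+\nu+3\log\nu$.

(ii) $\mathrm{Succ}(T)\to0$ if $T\le\lambda/2+\nu-3\log\nu$.

In particular, the best $N$-ary network takes

$$\tfrac12\log N-\tfrac12\log\log N+(1+o(1))\log^*N$$

iterations. We prove parts (i) in Section 4 and parts (ii) in Section 5.

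## 4. Networks of Small Capacity.

Our networks work in two phases. First each site shortens its list of candidates using its own row, which takes very little communication. Different rows are combined once the lists fit into the states.

### 4.1. Row Lists.

For $1\le h<N/2$, let $Q_h=\{h+1,\dots,N-h\}$ and

$$A_x=\{d\in Q_h:\ \phi(d,x+ie_1)=1\text{ for all }|i|\le h\}.$$

**Lemma 1:** With a register of $h$ bits per site, every site $x$ can compute $A_x$ during each iteration $t\ge h+1$.

Proof:

By (2), whenever $d$ and $d+i$ are in $Q$,

$$\phi(d,x+ie_1)=\phi(d+i,x)\oplus L(x)\oplus L(x+ie_1).\tag{5}$$

Put $G(x)=L(x)\oplus L(x+e_1)=\phi(2,x)\oplus\phi(1,x+e_1)$. At time 0 site $x$ stores $\phi(1,x)$, so that at time 1 it can store $G(x)$.

At time $t$, $1\le t\le h$, it stores the $t$ bits $G(x+ie_1)$ with $i=-(t-1),-(t-3),\dots,t-1$. The registers of $x-e_1$, $x$ and $x+e_1$ then contain $G(x+ie_1)$ for all $|i|\le t$, which permits the next update.

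After time $h$ the registers are frozen. They give $L(x)\oplus L(x+ie_1)$ for $|i|\le h$, and (5) gives $A_x$. ■

We will have $h=O(\log N)$, so $D\in Q_h$ with probability tending to 1. For the rest of this section fix any such $D$. Then $D\in A_x$, and each wrong label is in $A_x$ with probability at most $\rho=2^{-2h-1}$. Lists in different rows are independent.

### 4.2. Intersecting the Lists.

Proof of Theorem 1 (i):

Let $k=\lfloor b/\log N\rfloor$, $h=\lceil\lambda/2+2\log\log N\rceil$ and $s=\lceil\tau-\lambda/2\rceil$. Since $h\le b$, Lemma 1 applies.

At time $h+1$, site $x$ discards its register. It stores $A_x$ if $1\le|A_x|\le k$, and $Q_h$ otherwise. This takes at most $|Q_h|^k+1\le2^b$ states. In each of the next $s$ iterations it intersects its set with those of its neighbours, storing $Q_h$ if the result is empty. Its answer is the least element of its set. The label $D$ is never removed.

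If $|A_x|>k$, then $A_x$ has at least $k$ wrong labels. By Markov's inequality this has probability at most

$$N\rho/k\le2^{\lambda-2h}\log N\le(\log N)^{-3}.\tag{6}$$

By (4), there are $O(\log N)$ sites within distance $s$ of the origin. With probability tending to 1, all of them store their lists. In that case a label that survives at the origin matches on a rectangle of area

$$(2h+2s+1)(2s+1)\ge2\tau(2\tau-\lambda+1)=\log N+2\tau.$$

By (3), some wrong label does so with probability at most $2^{-2\tau}$. The time used is $h+1+s\le\tau+2\log\log N+3$. ■

The same network also solves a whole image.

**Corollary 1:** Given $n$ sites with $\log n=o((\log N)^2)$, some network of capacity $b$ is correct at all of them after $\lambda/2+O(\sqrt{\log(nN)})$ iterations, with probability tending to 1.

Proof:

Take $s=\lceil\sqrt{\log(nN)}\rceil$ and increase $h$ by $s$; still $h\le b$. As in (6), the set stored by a site at time $h+1$ contains a given wrong label with probability at most $\rho+N\rho/k\le2^{-s}$. To survive at $x$, the label must be stored by all the sites $x+je_2$ with $|j|\le s$. These events are independent, so the probability is at most $2^{-s(2s+1)}\le(nN)^{-2}$. Sum over sites and labels. ■

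### 4.3. Hashing the Lists.

To begin the second phase sooner, we send hashed lists. A short list can be hashed accurately, and this makes the next list much shorter. The idea is that of the disjointness protocols of [H1] and [S1].

Proof of Theorem 2 (i):

Let $h=\lceil\lambda/2+\log\nu\rceil$, so that $h\le2b/3$, $N\rho\le b/\nu^2$ and $\rho\le N^{-\epsilon}$. Let $M=\nu+\lceil1/\epsilon\rceil$, and

$$a_0=2,\qquad a_{m+1}=\min(2^{a_m},\lfloor b\rfloor),\qquad k_m=\Big\lfloor\frac b{3\log(ea_m)}\Big\rfloor\ge\frac b{6\log(ea_m)}.$$

Take independent uniformly random functions $H_m:Q\to\{1,\dots,k_ma_m\}$, shared by all sites. The *$m$-th sketch* of a set $S$ is $H_m(S)$ if $|S|\le k_m$, and is empty otherwise. There are at most $(ea_m)^{k_m}\le2^{b/3}$ sketches, so a sketch fits beside the register of Lemma 1.

Define $S_x(0)=A_x$ and

$$S_x(m+1)=\{d\in A_x:\ H_m(d)\text{ is in the $m$-th sketch of }S_{x+e_2}(m)\}.$$

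In iteration $h+1+m$, site $x$ computes $S_x(m)$. It stores the $m$-th sketch if $m<M$. If $m=M$, it stores only the least element, if there is one.

Let $p_m$ be the largest probability, over $d\ne D$, that $H_m(d)$ is in the $m$-th sketch of $S_x(m)$, and let $p_{-1}=1$. The list $A_x$ is independent of the higher rows and of the hash functions. So a wrong label lies in $S_x(m)$ with probability at most $\rho p_{m-1}$. Since $H_m$ is independent of $S_x(m)$,

$$p_m\le1/a_m+\rho p_{m-1}.\tag{7}$$

For $m\ge1$ we have $\log(ea_m)\le2a_{m-1}$, and (7) gives

$$p_{m-1}\log(ea_m)\le2+\rho\log(eN)\le3.$$

The bound 3 also holds for $m=0$. Therefore

$$\Pr[|S_x(m)|>k_m]\le N\rho p_{m-1}/k_m\le18/\nu^2.$$

The label $D$ belongs to $S_0(M)$ unless one of the $M$ sets $S_{(M-m)e_2}(m)$, $m<M$, is too large. This has probability $O(1/\nu)$.

For $m\ge\nu$ we have $a_m=\lfloor b\rfloor$, so (7) gives $p_{M-1}\le2/\lfloor b\rfloor+\rho^{\lceil1/\epsilon\rceil}=O(1/b)$. Thus $S_0(M)$ contains a wrong label with probability at most $N\rho p_{M-1}=O(\nu^{-2})$.

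The time used is $h+1+M\le\lambda/2+\nu+\log\nu+1/\epsilon+3$. ■

Remark: Both networks use the same rule at every site, and work for each $D\in Q_h$. By locality, they work equally well in a scene with several surfaces, at any site whose square of radius $T$ is unoccluded and has one disparity in $Q_h$.

## 5. Lower Bounds.

By averaging, we may fix the random numbers, so that the network is deterministic.

Suppose that the answer is a function of some quantity whose law, when $D=d$, has density $\Gamma_d$ with respect to a reference law $P$. Write $P_d$ for probability given $D=d$. Then for every $\theta>0$,

$$\Pr[\text{answer}=D]\le\frac1N\sum_dP_d[\Gamma_d>\theta]+\frac\theta N,\tag{8}$$

because $P_d[\text{answer}=d,\ \Gamma_d\le\theta]\le\theta\,P[\text{answer}=d]$.

So the network must build a likelihood ratio of order $N$ for the true label. We will show that this ratio stays bounded until about time $\lambda/2$, and that afterwards it gains at most about one exponential per iteration.

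### 5.1. Growth of Likelihood Ratios.

Consider finitely many players $j$, with independent inputs in finite sets. The inputs have laws $\mu_j$ under $P$, and laws $\mu_j'\ll\mu_j$ under $P'$. Following [B2] and [B4], we also change one player at a time: under $P^j$ only the input of $j$ has the primed law.

In round $t=0,1,\dots$ each player announces a message determined by its input and by all messages of earlier rounds. Let $\Pi(t)$ be the record of rounds up to $t$, with $\Pi(-1)$ empty.

The inputs that produce a given record form a product set $\prod_jF_j$, where $F_j$ consists of the inputs consistent with the messages of $j$. Put

$$\Lambda_j(t)=\mu'_j(F_j)/\mu_j(F_j),\qquad\Lambda(t)=\prod_j\Lambda_j(t).$$

These are the densities of $\Pi(t)$ under $P^j$ and under $P'$, with respect to $P$. Define

$$\kappa(t)=\sum_j\mathrm{KL}\big(\Pi(t)\text{ under }P^j\ \big\|\ \Pi(t)\text{ under }P\big),$$

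where KL is relative entropy in natural units. Finally, let

$$\psi(r)=\ln r-1+1/r,\qquad V(t)=\psi(\Lambda(t))+\sum_j\psi(\Lambda_j(t)).$$

Note that $\psi(r)\ge0$ and $\psi(r)\ge|\ln r|-1$.

**Lemma 2:** Let $-1\le t_1\le T$, and let $v_t$ be nondecreasing, with $v_t=1$ for $t\le t_1$. Then

$$P'[V(T)>v_T]\le2e^3\kappa(t_1)+\sum_{t=t_1+1}^T\frac{2e^{v_{t-1}+2}\,\kappa(t)}{v_t}.$$

In particular, $P'[V(t)>1]\le2e^3\kappa(t)$ for every $t$.

Proof:

Given $\Pi(t-1)$, the inputs remain independent. The next message of $j$ has some conditional law $q_j$ under $P$, and the same law $q'_j$ under both $P'$ and $P^j$. Put $\delta_j(t)=\mathrm{KL}(q_j'\|q_j)\ge0$. By the chain rule,

$$\kappa(t)=\sum_j\sum_{t'\le t}E^j\delta_j(t').$$

The message multiplies $\Lambda_j$ by $q'_j/q_j$. So under $P'$ the conditional mean increment of $\ln\Lambda_j$ is $\delta_j(t)$, and those of $1/\Lambda_j$ and $1/\Lambda$ are at most 0. Hence

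$$E'[V(t)-V(t-1)\mid\Pi(t-1)]\le2\sum_j\delta_j(t).$$

Let $\sigma$ be the first $t$ with $V(t)>v_t$. The event $\sigma\ge t$ is determined by $\Pi(t-1)$. On this event, the ratio of the probabilities of $\Pi(t-1)$ under $P'$ and under $P^j$ is

$$\Lambda(t-1)/\Lambda_j(t-1)\le e^{V(t-1)+2}\le e^{v_{t-1}+2}.$$

Therefore $E'[1_{\sigma\ge t}\,\delta_j(t)]\le e^{v_{t-1}+2}E^j\delta_j(t)$. Summing over players and rounds, with $V(-1)=0$, gives

$$E'\,V(\min(t,\sigma))\le2e^{v_{t-1}+2}\kappa(t).$$

Since $V\ge0$, Markov's inequality bounds $P'[\sigma\le t_1]$ by the first term in the statement. For $t>t_1$, it bounds $P'[\sigma=t]$ by the term of index $t$. ■

### 5.2. What One Row Can Reveal.

Let $W=\{-T,\dots,T\}$ and $w=2T+1$. Let $K\subseteq W$ be an interval, possibly empty. Call a word $u\in\{0,1\}^K$ *$m$-aperiodic* if, for every $1\le p<m$, there are $i,i+p\in K$ with $u(i)\ne u(i+p)$. Every word is 1-aperiodic. Put $g=1+\lceil2T/m\rceil$.

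**Lemma 3:** Let $X$ be a uniform binary string indexed by $1-T,\dots,N+T$, and let $Z$ be a function of $X$ with at most $2^B$ values. Let $u$ be $m$-aperiodic. For $d\in Q$ and $z\in\{0,1\}^W$ extending $u$, let $\mathcal E_{d,z}$ be the event that $X(i+d)=z(i)$ for all $i\in W$. Then the average over $d$ and $z$ of

$$\gamma_{d,z}=\mathrm{KL}(Z\text{ given }\mathcal E_{d,z}\ \|\ Z)$$

is at most $gB2^{|K|}/N$.

Proof:

Cut $Q$ into blocks of $m$ consecutive labels, the last possibly shorter. By aperiodicity, the events $\mathcal E_{d,z}$ with $d$ in one block $\beta$ are disjoint. Let $Y_\beta$ tell which of them occurs, if any. Each has probability $2^{-w}$, so the mutual information satisfies

$$I(Y_\beta;Z)\ge2^{-w}\sum_{d\in\beta}\sum_z\gamma_{d,z}.$$

The variable $Y_\beta$ depends on at most $2T+m\le gm$ consecutive bits. Blocks whose indices are congruent modulo $g$ thus give independent variables, and over such a class $\sum I(Y_\beta;Z)$ is at most the entropy of $Z$, which is at most $B$. Hence $\sum\gamma_{d,z}\le2^wgB$. There are $N2^{w-|K|}$ pairs $(d,z)$. ■

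We return to the network. The state $C_0(T)$ depends only on the states in the cone

$$\Delta=\{(x,t):\ t\ge0,\ |x|\le T-t\}.$$

These depend only on $L$ restricted to $W^2$ and on the rows $R_j$, $j\in W$, restricted to columns $1-T,\dots,N+T$. From now on $L$ and $R_j$ denote these restrictions.

The image $L$ is uniform and independent of $D$. Given $L$ and $D=d$, the rows $R_j$ are independent, and each is uniform subject to $R_j(i+d)=L(i,j)$ for $i\in W$. Call this law $P_d$. Let $P$ be the law under which all the rows are uniform, with $\phi$ still defined by (2).

For each fixed $L$ and $d$ we apply Section 5.1 with $P'=P_d$. Player $j$ holds $R_j$. In round $t$ it announces the states $C_x(t)$ with $x_2=j$ and $(x,t)\in\Delta$.

Call $L$ *good* if each of its rows is $m$-aperiodic on $K$. Let $\langle\kappa(t)\rangle$ be the average of $\kappa(t)$ over $L$ and $d$, where images that are not good contribute 0.

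We must now use the fact that an early state has seen only part of $L$. We do so by tabulating it over everything it might have seen, as in lower bounds for simultaneous messages [B1].

**Lemma 4:** With $J(x,t)=\{x_1-t,\dots,x_1+t\}$,

$$\langle\kappa(t)\rangle\le\frac{gb}N\sum_{(x,t')\in\Delta,\ t'\le t}2^{|J(x,t')\cup K|}.$$

Proof:

Consider the term of $\kappa(t)$ that belongs to row $j$. The other rows of $R$ are uniform and independent of $R_j$ under both $P$ and $P^j$. By convexity of KL, it is enough to bound the term with those rows fixed. Fix also the other rows of $L$, and the $m$-aperiodic word $u$ that row $j$ of $L$ has on $K$.

By (1) and (2), a state $C_x(t')$ in row $j$ is now a function of $R_j$ and of the bits $L(i,j)$ with $i\in J(x,t')\setminus K$. Let $Z$ list its value for every setting of those bits, and for every $(x,t')\in\Delta$ with $x_2=j$ and $t'\le t$. Then $Z$ is a function of $R_j$ alone. It has at most $2^B$ values, where

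$$B=b\sum2^{|J(x,t')\setminus K|},$$

the sum being over those pairs $(x,t')$.

For each completion $z$ of row $j$ of $L$, the table $Z$ determines the messages of player $j$ up to round $t$, and therefore all of $\Pi(t)$. By data processing, the term for row $j$ is at most $\gamma_{d,z}$. Apply Lemma 3 and sum over $j$. ■

We use two choices of $K$ and $m$.

(a) Take $K=\emptyset$ and $m=1$. Every $L$ is good, $g=w$, and

$$\langle\kappa(t)\rangle\le3w^3\,4^t\,b/N.\tag{9}$$

(b) For $T\ge4$, take $m=\lfloor T/4\rfloor$ and $K=\{-m,\dots,m\}$. Now $g\le15$, and

$$\Pr[L\text{ is not good}]\le w\sum_{p<m}2^{-(2m+1-p)}\le w2^{-m}.$$

If $(x,t')\in\Delta$ and $2t'\ge T+m$, then $J(x,t')\supseteq K$. If $2t'<T+m$, then $|J(x,t')\cup K|\le7T/4+2$. The cone has $(2r+1)^2$ sites at time $T-r$. Summing over $r\ge s$ gives

$$\langle\kappa(T-s)\rangle=O\Big(\frac{b\,4^T}N\Big[(s+1)^24^{-s}+T^32^{-T/4}\Big]\Big).\tag{10}$$

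The main term of (10) has no factor that grows with $T$. This is what allows us to locate a term as small as $\log^*N$.

### 5.3. The Bound for All Capacities.

Proof of Theorem 1 (ii):

We may take $T=\lfloor\tau-3\log\log N\rfloor$, so that $w\le2\tau\le2\log N$. Let

$$t_1=\max(-1,\lfloor\lambda/2-2\log\log N\rfloor),\qquad t_2=\min(t_1,T).$$

By (9), or trivially if $t_2=-1$, we have $\langle\kappa(t_2)\rangle=O(1/\log N)$. By Lemma 2, $V(t_2)\le1$ with probability tending to 1.

Suppose first that $T\le t_1$. Then $\Lambda(T)\le e^2$ on this event. Applying (8) for each $L$ and averaging gives $\mathrm{Succ}(T)\le o(1)+e^2/N$.

Suppose now that $T>t_1$. Call row $j$ *inner* if $|j|<T-t_1$, and *outer* otherwise. An outer row announces nothing after round $t_1$. So, given $L$, the answer is determined by $\Pi(t_1)$ together with the complete inner rows of $R$.

The inputs that give one value of these data form a product set. In its likelihood ratio $\Gamma_d$, each outer row contributes $\Lambda_j(t_1)$, and each of the $2(T-t_1)-1$ inner rows contributes at most $2^w$. If $V(t_1)\le1$, the outer factors have product at most $e^{1+w}\le2^{3w}$. In that case

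$$\log\Gamma_d\le2w(T-t_1+1)\le4\tau(\tau-\lambda/2-1)=\log N-4\tau.$$

Here we used $T-t_1+1\le\tau-\lambda/2-\log\log N+2$, and (4). By (8), $\mathrm{Succ}(T)\le o(1)+2^{-4\tau}$. ■

### 5.4. The Iterated Logarithm.

Proof of Theorem 2 (ii):

We may take $T=\lfloor\lambda/2+\nu-3\log\nu\rfloor$. Then $b4^T/N\le4^\nu\nu^{-6}$ and $T\ge\frac\epsilon2\log N$. With choice (b), $L$ is good with probability tending to 1.

Let $s=\lceil\nu-\log\nu\rceil$ and $t_1=T-s$. By (10),

$$\langle\kappa(t_1)\rangle=O(\nu^{-2}),\qquad\langle\kappa(t)\rangle=O(4^\nu)\quad\text{for all }t\le T.$$

Put $v_t=1$ for $t\le t_1$, and $v_t=8^\nu e^{v_{t-1}}$ afterwards. Lemma 2, averaged over $L$ and $d$, gives

$$\Pr[V(T)>v_T]\le o(1)+O(\nu^{-2})+O(s2^{-\nu})=o(1).$$

It remains to bound $v_T$. For $t\ge t_1+2$ we have $v_{t-1}\ge8^\nu\ge8$, and hence

$$2v_t\le2v_{t-1}e^{v_{t-1}}\le2^{2v_{t-1}}.$$

It follows that

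$$\log^*(2v_T)\le s-1+\log^*(2e\,8^\nu)\le\nu-\log\nu+\log^*\nu+O(1).$$

For large $N$ this is less than $\nu-1=\log^*(\log N)$, so $2v_T<\log N$. With probability tending to 1, therefore, $\Lambda(T)\le e^{v_T+1}\le eN^{3/4}$. Now (8) gives $\mathrm{Succ}(T)\to0$. ■

Remark: Both proofs remain valid if sites have unlimited private memory and exchange unlimited data with their two horizontal neighbours. Player $j$ can still simulate its row, and $C_x(t)$ still sees $L$ only within distance $t$. The delay is caused by the limit on communication between rows.

## 6. Extension to Independent False Targets.

The networks of Section 4 rely on identity (5), which is special to stereo. The general problem P1 of [M1] need not have any such relation. Suppose then that $D$ is uniform on $Q$, that $\phi(D,x)=1$ for all $x$, and that all other $\phi(d,x)$ are independent fair bits.

Equation (3) still holds, so the Winner-take-all network still takes $\lceil\frac12\sqrt{\log N}\rceil$ iterations. Small networks become far slower.

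**Theorem 3:** For independent false targets:

(i) If $\log N\le b\le N/(\log N)^3$, then $\mathrm{Succ}(T)\to1$ for some $T=O((N/b)^{1/3})$.

(ii) For all $T$, $\mathrm{Succ}(T)\le330\,(T+1)^3b/N$.

This is a lattice version of the hide-and-seek problem of [S2], and a lower bound on $T$ of the same order can also be obtained from [B4]. The network for (i) divides the search among the sites and then spreads the result, as PatchMatch does.

Proof:

(ii) Take as players the sites $|x|\le T$, each announcing its states in $\Delta$. Under $P$ each $\phi_x$ is uniform, and under $P_d$ it is conditioned on $\phi(d,x)=1$.

With the other inputs fixed, the record is a function of $\phi_x$ with at most $2^{(T+1)b}$ values. Apply Lemma 3 with $W=\{0\}$, $K=\emptyset$ and $m=1$, keeping only the word $z=1$. The term of $\kappa(T)$ for player $x$ then has average over $d$ at most $2(T+1)b/N$. So $\kappa(T)$ has average at most $8(T+1)^3b/N$. Lemma 2 and (8), with $\theta=e^2$, give

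$$\mathrm{Succ}(T)\le16e^3(T+1)^3b/N+e^2/N\le330\,(T+1)^3b/N.$$

(i) Let $m=\lfloor b/100\rfloor$, $S=\lceil(N/m)^{1/3}\rceil$ and $\ell=\lceil3\log N\rceil$. Give each label $d$ a distinct triple

$$(z_d,t_d,k_d)\in(\mathbb Z/S)^2\times\{0,\dots,S-1\}\times\{1,\dots,m\}.$$

A *run* of $d$ starts at time $t_d$ from every site congruent to $z_d$. It tests $\phi(d,\cdot)=1$ there, and then at one further site to the right in each iteration. It stops when it fails or has passed $\ell$ tests.

At a given site and time, a run is identified by the pair $(k_d,i)$, where $i$ is the number of its current test. The site forms the set $U$ of pairs that have just passed, with weight

$$\mathrm{wt}(U)=\prod_{(k,i)\in U}i^2.$$

It stores $U$ if $\mathrm{wt}(U)\le2^{b/4}$. Otherwise it stores the empty set, and those runs are lost. The number of sets that can be stored is at most

$$2^{b/4}\sum_U\mathrm{wt}(U)^{-1}\le2^{b/4}\prod_{i\ge1}(1+i^{-2})^m\le2^{b/4}4^m\le2^{b/2}.$$

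A second register keeps one label, if there is any, whose run was completed at the site. It takes at most $Sm+1\le2^{b/2}$ values.

At time $S+\ell$, each site replaces its state by that label, or by 1 if it has none. For $S$ more iterations it takes the maximum over its neighbourhood. The total time is $2S+\ell=O((N/b)^{1/3})$.

Each label has between 1 and 9 runs due to end within distance $S$ of the origin. Some wrong one is completed with probability at most $9N2^{-\ell}\to0$.

Fix one such run of $D$. At each of its $\ell$ steps, the other pairs at the same site refer to distinct wrong labels. A pair $(k,i)$ can be present only if $i$ specified bits in the layer of its label equal 1. By independence of the layers,

$$E\,\mathrm{wt}(U)\le\ell^2\prod_{i\ge1}(1+i^22^{-i})^m\le\ell^2e^{6m}\le\ell^22^{b/8}.$$

By Markov's inequality the run is lost with probability at most $\ell^32^{-b/8}\le\ell^3N^{-1/8}\to0$. Outside these two events the answer is $D$. ■

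## 7. Conclusions.

For synchronous networks of the form (1), on a noise-free plane of dot density 1/2, we have shown the following:

(i) The Winner-take-all network is optimal to leading order. Its rate can be kept within a constant factor if and only if $b\ge N2^{-O(\sqrt{\log N})}$.

(ii) The best $N$-ary network takes about $\frac12\log N$ iterations instead of $\frac12\sqrt{\log N}$. No choice of update rule within this class can close the gap.

When the false targets are independent, the best $N$-ary network takes $\Theta((N/\log N)^{1/3})$ iterations, while the Winner-take-all network is unaffected.

These results are asymptotic in $N$. We have not treated noise or other dot densities, and for $b=N^{1-o(1)}$ the optimal time for stereo is determined only to within $O(\log\log N)$.
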